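# What Delays Overfitting Beyond Smoothness: Sharp Laws for Quadratic and Highly Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness postpones the overfitting of projected gradient descent from training time $n$ to $n^{3/2}$, where $n$ is the sample size. Can further regularity postpone it again? We answer this for convex losses on the Euclidean unit ball, in the worst case over dimension. No fixed order of smoothness helps. The $n^{3/2}$ law persists even when all derivatives of orders $3$ through $r$ are at most $n^{-a}$, for any fixed $r$ and $a<1/2$. Quadratic losses obey a different law. With bounded Hessians and linear terms, their worst-case excess risk at cumulative step size $q$ is $\Theta(\min\{1,q^{-1}+n^{-1/2}+q/n^2\})$, so overfitting takes time $n^2$.

The proof measures the degree of the output as a function of the sample. The same idea applies to every full-batch method that stays in the span of its gradients, however unstable. On quadratics, after $T\le n$ gradients, excess risk is at most seven times the training suboptimality plus $O(n^{-1/2}+T\log(en/T)/n)$. The last term is tight up to its logarithm. Such methods therefore need order $n$ gradients to overfit a quadratic, whereas a constant number suffices on the highly smooth class. All upper bounds are dimension independent. The overfitting instances have exponential dimension, which is unavoidable for quadratics.

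## 1 Introduction

A finite sample supports only a limited amount of optimization, and the limit depends on the loss. Consider projected gradient descent (PGD) on the unit ball, with $n$ observations and cumulative step size $q=\eta T$. Uniform stability protects it until $q\asymp n$ (Hardt et al., 2016). Anonymous (2027) shows that this time is sharp for gradient flow on Lipschitz convex losses. For losses with Lipschitz gradients, that paper proves the better sharp law

$$\Theta\big(\min\{1,\ q^{-1}+n^{-1/2}+q\,n^{-3/2}\}\big).\tag{1}$$

Is $n^{3/2}$ one step in a hierarchy? The instances behind (1) use a decoder whose gradient turns on the scale $n^{-1/2}$, so one might expect bounds on higher derivatives to give longer safe horizons. We show that they do not. A chain of gentle decoders can replace the single abrupt one. Law (1) remains sharp under any fixed number of derivative bounds, even when the derivatives beyond the second vanish polynomially in $n$.

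What happens when those derivatives are exactly zero? Convex quadratics include vector-valued least squares and linear inverse problems with random operators. If the sample Hessians have unbounded rank, uniform convergence fails, and the best dimension-independent guarantee we know of is (1). We prove that the true sample-reuse cost is $q/n^2$. On quadratics, PGD is still statistically optimal at $q\asymp n^{3/2}$, the time at which the smooth class has already reached constant risk.

Does this protection belong to the algorithm or to the loss? Much of it belongs to the loss. One gradient of a quadratic raises the degree of the iterate in the observations by at most one, and overfitting requires high degree. This gives a guarantee for a whole Krylov space. It covers momentum, conjugate gradients and arbitrary data-dependent step sizes without a stability analysis. Our contributions are as follows.

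- **A sharp law for convex quadratics.** We determine the worst-case risk of PGD on the unit ball at every horizon, for the last and the averaged iterate (Theorem 2.1). The upper bound holds with high probability in every dimension.
- **Higher smoothness gives no further delay.** In unrestricted dimension, law (1) is sharp for convex losses whose derivatives of orders $3,\dots,r$ are at most $n^{-a}$, for fixed $r$ and $a<1/2$ (Theorem 3.1).
- **A degree framework for span methods.** We prove a dimension-free Chernoff inequality for sample-dependent vectors, and uniform risk bounds over Krylov spaces (Theorems 4.1 and 4.2). On quadratics, accelerated span methods overfit after $\Theta(n)$ gradients. An additive version covers indefinite and nonsymmetric matrices.

## 2 Quadratic losses: the sharp risk–time law

### 2.1 Learning setup and outputs

Let $S=(Z_1,\dots,Z_n)\sim P^n$ with $n\ge2$. Write $F_S=n^{-1}\sum_if(\cdot,Z_i)$ and $F=\mathbb Ef(\cdot,Z)$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, let $w^*$ minimize $F$ on $\mathbb B$, and put $F^*=F(w^*)$. The *quadratic class* consists of the measurable losses

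$$f(w,z)=\tfrac12\langle w,A_zw\rangle-\langle b_z,w\rangle,\qquad 0\preceq A_z\preceq I,\quad \|b_z\|\le1.\tag{2}$$

We write $A_S,b_S$ for the sample means and $A,b$ for the expectations. Excess risk on $\mathbb B$ is at most $4$. PGD runs

$$w_0=0,\qquad w_j=\Pi_{\mathbb B}\big(w_{j-1}-\eta\nabla F_S(w_{j-1})\big),\qquad 0<\eta\le1,\quad q=\eta T.$$

Its output $\widehat w$ is either $w_T$ or $T^{-1}\sum_{j=1}^Tw_j$. The *training error* is $\mathrm{err}_S(w)=F_S(w)-\min_{\mathbb B}F_S$. For convex $1$-smooth losses, both outputs satisfy the classical bound

$$\mathrm{err}_S(\widehat w)\le1/(2q).\tag{3}$$

The *worst-case risk* of an output rule over a class is the supremum of $\mathbb E[F(\widehat w)-F^*]$ over all dimensions and all instances in the class. Put $s_\delta=\sqrt{\log(2/\delta)/n}$. The constants $c,C$ are universal unless stated otherwise.

### 2.2 The complete law

**Theorem 2.1 (Quadratic risk–time law).** *For all $n\ge2$, $0<\eta\le1$, $T\ge1$ and either output, the worst-case risk of PGD over the quadratic class is*

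$$\Theta\big(\min\{1,\ q^{-1}+n^{-1/2}+q/n^2\}\big).$$

*Moreover, for every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\widehat w)-F^*\le C\,(q^{-1}+s_\delta+q/n^2).$$

*The lower bound is attained in dimension $\exp(O(n\log n))$.*

*Remark 2.2.* **Plateau and dimension.** The worst-case risk has the optimal order $n^{-1/2}$ for $\sqrt n\lesssim q\lesssim n^{3/2}$, and returns to constant order at $q\asymp n^2$. Both times exceed those of (1) by a factor $\sqrt n$. In dimension $d$, the matrix Chernoff bound allows $\log(2d)/n$ in place of $q/n^2$ (see (4) below). Constant-order overfitting of quadratics therefore requires $d=e^{\Omega(n)}$.

### 2.3 Matching overfitting instances

The lower bound applies to every accurate fit, whichever algorithm produces it. Define the empirical Krylov space

$$\mathcal K_T=\operatorname{span}\{b_S,A_Sb_S,\dots,A_S^{T-1}b_S\}.$$

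**Theorem 2.3 (Accurate fits overfit).** *For every integer $K$ with $36\le K\le n/2$, there is a quadratic instance of dimension $\exp(O(K\log n))$ with the following property. With probability at least $1/2$, every $w\in\mathbb B$ satisfies*

$$\mathrm{err}_S(w)\le\frac1{144\,nK}\quad\Longrightarrow\quad F(w)-F^*\ge\frac{K}{2304\,n},$$

*and $\mathcal K_{K+1}$ contains a minimizer of $F_S$ on $\mathbb B$.*

By (3), this single instance keeps PGD at risk $\Omega(K/n)$ for all $q\ge72nK$.

## 3 Beyond quadratics: higher smoothness gives no delay

Fix an integer $r\ge3$ and $0\le a<1/2$. Let $\mathcal C_{r,a}$ be the class of convex $C^\infty$ losses on $\mathbb R^d$ such that

$$\|\nabla f\|\le1\ \text{on }\mathbb B,\qquad \nabla^2f\preceq I\ \text{on }\mathbb R^d,\qquad \|D^jf\|\le n^{-a}\ \text{on }\mathbb R^d\quad(3\le j\le r).$$

Here $\|D^jf\|$ is the multilinear operator norm. On $\mathbb B$, each such loss is within $n^{-a}/6$ of a convex quadratic.

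**Theorem 3.1 (Vanishing nonlinearity restores the smooth law).** *For all $n\ge2$, $0<\eta\le1$, $T\ge1$ and either output, the worst-case risk of PGD over $\mathcal C_{r,a}$ is*

$$\Theta_{r,a}\big(\min\{1,\ q^{-1}+n^{-1/2}+q\,n^{-3/2}\}\big).$$

*For all sufficiently large $n$, there is also an instance in $\mathcal C_{r,a}$ on which gradient descent, with $O_{r,a}(1)$ data-independent long steps, does the following with probability at least $1/2$. It stays in $\mathbb B$, reaches training error zero, and incurs excess risk $\Omega_{r,a}(1)$. The instances have dimension $\exp(O(n\log n))$.*

The upper bound is that of Anonymous (2027). The lower bounds are new.

*Remark 3.2.* **Adding and multiplying degrees.** The construction has a constant number $m$ of stages, each taking a tensor power of order at most $n^{1/m}$. Thus $m$ stages multiply the degree up to order $n$, while each is only mildly nonlinear. A gradient step on a quadratic can only add one to the degree.

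## 4 A general degree framework

### 4.1 From degree to excess risk

Let $\mathsf E_i$ integrate out $Z_i$, and put $\mathsf Q_i=I-\mathsf E_i$ and $\mathsf N=\sum_i\mathsf Q_i$. These operators act on square-integrable vector-valued functions of $S$. The eigenspaces of $\mathsf N$ are the levels $0,\dots,n$ of the Hoeffding decomposition. A function has *degree at most $K$* if it lies in the first $K+1$ of them.

**Theorem 4.1 (Chernoff bound for sample-dependent vectors).** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed. Let $0\preceq A_z\preceq I$ and $A=\mathbb EA_S$. Every square-integrable $v=v(S)$ satisfies*

$$\mathbb E\big\|e^{n(A-4A_S)/19}\,v(S)\big\|^2\le\mathbb E\big\|(e^{\mathsf N}v)(S)\big\|^2 .$$

Summing over a fixed orthonormal basis gives a matrix Chernoff bound,

$$\mathbb E\operatorname{tr}e^{2n(A-4A_S)/19}\le d.\tag{4}$$

For a vector of degree $K$, the theorem replaces $\log d$ by $2K$.

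A *span method* starts at zero and chooses each query, and its output, in the span of the full empirical gradients seen so far. Its coefficients may depend on the data in any way. Projection onto $\mathbb B$ is a rescaling, so it is allowed. On a quadratic, the output after $T$ gradients lies in $\mathcal K_T$.

**Theorem 4.2 (Uniform risk bounds over Krylov spaces).** *Fix a quadratic instance, $1\le T\le n$, $\Lambda\ge1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) Every $w\in\mathcal K_T\cap\mathbb B$ satisfies*
$$F(w)-F^*\le7\,\mathrm{err}_S(w)+C\Big(s_\delta+\frac{T\log(en/T)}n\Big).$$

*(b) Every $w=p(A_S)b_S\in\mathbb B$ with $\deg p\le T$ and $\sup_{[0,1]}|p|\le\Lambda$ satisfies*
$$F(w)-F^*\le7\,\mathrm{err}_S(w)+C\Big(s_\delta+\frac{T^2}{n^2}+\frac{\log\Lambda}n\Big).$$

Part (b) rests on a finite propagation speed. A bounded polynomial of degree $T$ in $A_S$ has formal degree $T$ in the sample, but its weight beyond degree $CT^2/n$ decays exponentially. PGD behaves like a bounded polynomial of degree $\sqrt q$, which explains the term $q/n^2$.

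### 4.2 Applications

**Acceleration.** The projected accelerated method FISTA is a span method with $\mathrm{err}_S\le2/(T+1)^2$ (Beck & Teboulle, 2009). The *Krylov minimizer* minimizes $F_S$ on $\mathcal K_T\cap\mathbb B$, so it obeys the same bound. It is the trust-region form of conjugate gradients (Gould et al., 1999).

**Corollary 4.3 (Accelerated methods overfit after $\Theta(n)$ gradients).** *Let $n\ge72$. Suppose that a span method outputs a point of $\mathbb B$ with $\mathrm{err}_S\le C_0/T^2$ on every quadratic instance. With constants depending on $C_0$, its worst-case risk is*

$$O\big(T^{-2}+n^{-1/2}+T\log(en/T)/n\big)\ \text{ for }T\le n,\qquad \Omega\big(\min\{1,T^2/n^2\}\big)\ \text{ for }T\ge72\sqrt{C_0n}.$$

*For FISTA, the logarithm can be dropped from the upper bound. For the Krylov minimizer, the worst-case risk is $\Omega(\min\{1,T/n\})$ for all $T\ge37$.*

Thus Theorem 4.2(a) is tight up to its logarithm. By Theorem 3.1, no comparable statement holds on $\mathcal C_{r,a}$.

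**Eigenproblems and nonsymmetric systems.** Without convexity, an additive bound remains.

**Theorem 4.4 (Matrix concentration on Krylov spaces).** *Let the $A_z$ be arbitrary real square matrices with $\|A_z\|\le1$, let $\|b_z\|\le1$, and let $1\le T\le n$. In every dimension,*

$$\mathbb E\sup_{w\in\mathcal K_T\cap\mathbb B}\|(A_S-A)w\|\le C\sqrt{T\log(en/T)/n}.$$

*For some symmetric instance, the left side is at least $c\sqrt{T/n}$.*

Take $b_z$ to be a fixed starting vector. Then every Ritz pair $(\lambda,w)$ from $T$ Lanczos steps on $A_S$ has population residual $\|Aw-\lambda w\|$ bounded by its empirical residual plus this supremum.

## 5 Related Work

The closest results concern stability, overfitting constructions and spectral regularization. The proofs also borrow from analysis and query complexity.

**Stability and sample interactions.** Our starting point is Anonymous (2027), which proves (1) by absorbing high-order Hoeffding interactions into the dissipation of the unchanged losses. Using the Hoeffding decomposition to study training time is that paper's idea. We use exponential weights in the degree, which reveal where the interactions sit. On quadratics, Nesterov's method has uniform stability $O(T^2/n)$ (Chen et al., 2018), a bound that is constant at $T\asymp\sqrt n$. On general smooth losses its instability can grow exponentially (Attia & Koren, 2021).

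**Overfitting constructions.** Empirical minimizers can fail in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). Burla & Livni (2026) make all sufficiently accurate minimizers fail, using a linear term that records the sample and a nonsmooth convex link that decodes it. Both of our main lower bounds follow their strategy of defeating every approximate minimizer. The subset vectors in Appendix C and the averaged test vector in Appendix D adapt devices from Anonymous (2027, Appendices F and H). The quadratic $q/n$ lower bound of Zhang et al. (2025) concerns unprojected iterates that leave the ball.

**Spectral regularization.** Gradient descent, spectral filters and conjugate gradients are well understood for scalar kernel regression (Yao et al., 2007; Bauer et al., 2007; Blanchard & Krämer, 2010). There the sample Hessians have rank one and concentrate in norm. For general matrices, norm concentration costs a logarithm of the ambient or intrinsic dimension (Tropp, 2015). Our upper bounds have no rank or trace assumption.

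**Tools.** Bounding degree by the number of queries is the polynomial method (Beals et al., 2001). The dimension count in Appendix B.2 is the one used by Farhi et al. (1999) for quantum queries. We combine it with a ghost sample, in the spirit of compression and supersample arguments (Littlestone & Warmuth, 1986; Steinke & Zakynthinou, 2020). The proof of Theorem 4.1 follows Gross's (1975) differentiation argument; Ben-Aroya et al. (2008) give a different matrix-valued hypercontractive inequality. Exponential conjugation goes back to Combes & Thomas (1973), and Benzi & Boito (2014) derive decay estimates from numerical ranges. The random-walk expansion in Appendix B.3 is due to Carne (1985).

## 6 Conclusion

On the unit ball and in unrestricted dimension, PGD overfits at time $n^{3/2}$ under every fixed order of smoothness from the second on, and at time $n^2$ on quadratics. The difference comes from how fast a gradient can raise the degree of the iterate in the sample. Three questions remain open: whether the logarithm in Theorem 4.2(a) is necessary, the law for third derivatives much smaller than $n^{-1/2}$, and whether Theorem 3.1 holds in polynomial dimension.

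---

**Reading guide.** Appendix A proves the degree estimates. Appendix B derives the upper bounds for quadratics, and Appendix C gives the matching instances. Appendix D proves Theorem 3.1 and does not use the degree estimates.

## A Degree estimates

Work in the complex Hilbert space $\mathcal H=L^2(\Omega;\mathbb C^d)$, where $\Omega$ is the sample space. Until Section A.4, norms and inner products are those of $\mathcal H$. Random matrices act by multiplication, and $A_i=A_{Z_i}$. The $\mathsf Q_i$ are commuting orthogonal projections. The operator $A_i$ commutes with $\mathsf Q_j$ for $j\ne i$, and a deterministic matrix commutes with every $\mathsf Q_j$.

### A.1 Conjugation by a degree weight

**Lemma A.1.** *Let $0\le\gamma\le1$, let $K\ge1$ be an integer, and put $W=e^{\gamma\min\{\mathsf N,K\}}$. For a unit vector $u\in\mathcal H$, set*
$$\alpha=\langle u,A_Su\rangle,\qquad g=n^{-1}\langle u,\mathsf N\mathbf 1_{\mathsf N\le K}u\rangle.$$
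*Then*
$$|\langle u,WA_SW^{-1}u\rangle-\alpha|\le2.4\sqrt{g\min\{\alpha,1-\alpha\}}+1.1\,g.$$

*Proof.* Put $\mathsf N_i=\mathsf N-\mathsf Q_i$ and $G_i=\mathsf Q_i\mathbf 1_{\mathsf N\le K}$. Then $G_i$ is an orthogonal projection, and
$$\min\{\mathsf N,K\}=\min\{\mathsf N_i,K\}+G_i.$$
Functions of $\mathsf N_i$ commute with $A_i$ and $G_i$. With $s=e^\gamma-1$ and $s'=1-e^{-\gamma}$, it follows that
$$WA_iW^{-1}=(I+sG_i)A_i(I-s'G_i).$$
Since $0\preceq A_i\preceq I$,
$$|\langle u,(WA_iW^{-1}-A_i)u\rangle|\le(s+s')\|G_iu\|\,\|A_i^{1/2}u\|+ss'\|G_iu\|^2 .$$
Here $s+s'\le2.4$, $ss'\le1.1$ and $n^{-1}\sum_i\|G_iu\|^2=g$. Averaging over $i$ and applying Cauchy–Schwarz gives the bound with $\alpha$. The same argument for $I-A_i$ gives it with $1-\alpha$. □

### A.2 Proof of Theorem 4.1

Let $\bar A_i=\mathbb EA_i$. The vector $\mathsf E_iu$ does not depend on $Z_i$, so
$$\langle u,\bar A_iu\rangle=\langle\mathsf E_iu,A_i\mathsf E_iu\rangle+\langle\mathsf Q_iu,\bar A_i\mathsf Q_iu\rangle\le2\langle u,A_iu\rangle+3\|\mathsf Q_iu\|^2 .$$
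Averaging gives $A\preceq2A_S+3\mathsf N/n$ on $\mathcal H$.

Put $\Gamma=A-4A_S$ and $W_t=e^{(1-t)\mathsf N}$ for $0\le t\le1$. Apply Lemma A.1 with $K=n$. For unit $u$, we have $g=\langle u,\mathsf Nu\rangle/n$ and
$$\operatorname{Re}\langle u,W_tA_SW_t^{-1}u\rangle\ge\alpha-2.4\sqrt{\alpha g}-1.1g\ge\alpha/2-4g.$$
Because $A$ commutes with $W_t$,
$$\operatorname{Re}\langle u,W_t\Gamma W_t^{-1}u\rangle\le(2\alpha+3g)-2\alpha+16g=19g.$$
The curve $u_t=W_te^{tn\Gamma/19}v$ therefore satisfies
$$\frac{d}{dt}\|u_t\|^2=2\operatorname{Re}\Big\langle u_t,\Big(-\mathsf N+\frac n{19}W_t\Gamma W_t^{-1}\Big)u_t\Big\rangle\le0.$$
Comparing $t=1$ with $t=0$ proves the theorem. □

### A.3 Finite propagation speed

We use two standard results.

- *Bernstein's growth bound.* If $\deg p\le L$ and $|p|\le1$ on $[0,1]$, then $|p(\zeta)|\le e^{L\beta}$ for every complex $\zeta$ and $\beta\ge0$ with $|\zeta|+|1-\zeta|\le\cosh\beta$.
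- *The theorem of Crouzeix & Palencia (2017).* For a bounded operator $X$ on a complex Hilbert space, $\|p(X)\|\le(1+\sqrt2)\sup|p|$, where the supremum is over the numerical range of $X$.

**Lemma A.2.** *Let $p$ be a deterministic polynomial with $\deg p\le L$ and $|p|\le1$ on $[0,1]$. For every integer $K\ge\max\{1,256L^2/n\}$,*
$$\|\mathbf 1_{\mathsf N>K}\,p(A_S)b_S\|\le7e^{-K/2}.$$

*Proof.* Take $W=e^{\min\{\mathsf N,K\}}$, $X=WA_SW^{-1}$ and $\kappa=2.4\sqrt{K/n}$. In Lemma A.1 we have $g\le K/n$. Hence each $\zeta$ in the numerical range of $X$ satisfies, for some $\alpha\in[0,1]$,
$$|\zeta-\alpha|\le\kappa\sqrt{\min\{\alpha,1-\alpha\}}+\kappa^2.$$
With $y=\alpha+\kappa^2$, Cauchy–Schwarz gives
$$|\zeta-y|^2\le(\kappa\sqrt\alpha+2\kappa^2)^2\le5\kappa^2y.$$
Therefore
$$|\zeta|\le\frac{|\zeta|^2+y^2}{2y}=\operatorname{Re}\zeta+\frac{|\zeta-y|^2}{2y}\le\operatorname{Re}\zeta+\frac52\kappa^2.$$
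The same bound holds for $1-\zeta$. Adding the two,
$$|\zeta|+|1-\zeta|\le1+5\kappa^2\le\cosh(\sqrt{10}\,\kappa).$$
Since $L\le\sqrt{nK}/16$, we have $\sqrt{10}\,\kappa L\le K/2$. The two cited results give $\|p(X)\|\le(1+\sqrt2)e^{K/2}$.

The vector $b_S$ has degree at most one, so $\|Wb_S\|\le e$. Finally, $Wp(A_S)b_S=p(X)Wb_S$, and $W=e^K$ on the range of $\mathbf 1_{\mathsf N>K}$. The claim follows from $(1+\sqrt2)e\le7$. □

### A.4 A uniform estimate for bounded polynomials

From here on, unsubscripted norms are Euclidean.

**Proposition A.3.** *Let $L\ge1$ be an integer, $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. Set*
$$K=\Big\lceil\frac{256L^2}n+\log\frac{256\Lambda^2(L+2)^2}{\varepsilon^2\delta}\Big\rceil .$$
*With probability at least $1-\delta$, every $v=p(A_S)b_S-tw^*$ with $\deg p\le L$, $\sup_{[0,1]}|p|\le\Lambda$ and $t\in\{0,1\}$ satisfies*
$$\langle v,Av\rangle\le4\langle v,A_Sv\rangle+\frac{38K}n\|v\|^2+\varepsilon^2 .$$

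*Proof.* Let $\Pi=\Pi(S)$ be the spectral projection of $\Gamma=A-4A_S$ onto its eigenvalues above $38K/n$. If $u$ has degree at most $K$, Theorem 4.1 gives
$$\|\Pi u\|_{\mathcal H}\le e^{-2K}\|e^{n\Gamma/19}u\|_{\mathcal H}\le e^{-K}\|u\|_{\mathcal H}.$$
Let $\mathsf T_k$ be the Chebyshev polynomials, and put $u_k=\mathsf T_k(I-2A_S)b_S$ for $0\le k\le L$. Split $u_k$ at degree $K$. Since $\|u_k\|_{\mathcal H}\le1$, Lemma A.2 yields $\|\Pi u_k\|_{\mathcal H}\le8e^{-K/2}$. Thus
$$Y=\|\Pi w^*\|+\sum_{k=0}^L\|\Pi u_k\|\qquad\text{satisfies}\qquad\mathbb EY^2\le64(L+2)^2e^{-K}.$$
By Markov's inequality, $2\Lambda Y\le\varepsilon$ with probability at least $1-\delta$.

The coefficients of $p$ in the basis $\mathsf T_k(1-2x)$ are at most $2\Lambda$ in absolute value. On this event, $\|\Pi v\|\le\varepsilon$ for all admissible $v$ simultaneously. Since $\Gamma\preceq I$,
$$\langle v,\Gamma v\rangle\le(38K/n)\|v\|^2+\|\Pi v\|^2. \qquad\square$$

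## B Upper bounds for quadratics

### B.1 From curvature comparison to risk

Let $\xi=\nabla F_S(w^*)-\nabla F(w^*)$. Sample gradients have norm at most $2$ on $\mathbb B$, so $\mathbb E\|\xi\|\le2/\sqrt n$. McDiarmid's inequality gives $\|\xi\|\le Cs_\delta$ with probability at least $1-\delta/2$.

Let $w\in\mathbb B$ and $v=w-w^*$. Suppose that
$$\langle v,Av\rangle\le7\langle v,A_Sv\rangle+\rho.\tag{B.1}$$
Optimality of $w^*$ gives $\langle\nabla F(w^*),v\rangle\ge0$. Therefore
$$\begin{aligned}F(w)-F^*&\le7\big(\langle\nabla F(w^*),v\rangle+\tfrac12\langle v,A_Sv\rangle\big)+\rho/2\\&=7\big(F_S(w)-F_S(w^*)-\langle\xi,v\rangle\big)+\rho/2\\&\le7\,\mathrm{err}_S(w)+14\|\xi\|+\rho/2.\end{aligned}\tag{B.2}$$

Below we establish (B.1) with probability at least $1-\delta/2$. We may assume $s_\delta\le1$, since otherwise the claims are trivial. Then $\log(n/\delta)/n\le Cs_\delta$. Bounds in expectation follow by integrating the tails.

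### B.2 Proof of Theorem 4.2 and the upper bound in Theorem 4.4

For part (b), apply Proposition A.3 with $L=T$, $\varepsilon=1/n$ and confidence parameter $\delta/2$. Then use $\|v\|\le2$ and (B.2).

For part (a), draw $n$ independent pairs of observations. Let independent signs $\epsilon_i$ assign one member of each pair to $S$ and the other to $S'$. Then $S'$ is an independent copy of $S$.

Condition on the pairs. Both $A_S$ and $b_S$ are affine in $\epsilon$. For $k<T$, the vector $A_S^kb_S$ is therefore a multilinear polynomial in $\epsilon$ of degree at most $T$. It has at most $\sum_{j\le T}\binom nj\le(en/T)^T$ coefficient vectors. Let $V$ be the span of $w^*$ and all these coefficients. Then $V$ does not depend on $\epsilon$, and
$$\mathcal K_T+\mathbb Rw^*\subseteq V,\qquad\dim V\le D:=1+T(en/T)^T.\tag{B.3}$$

Define
$$\Delta=\sup\big\{\langle v,(A-7A_S)v\rangle:\ v\in\mathcal K_T+\mathbb Rw^*,\ \|v\|\le1\big\}.$$
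Define $\Delta'$ in the same way with $A_{S'}$ in place of $A$. Jensen's inequality over $S'$ gives $\mathbb Ee^{n\Delta/19}\le\mathbb Ee^{n\Delta'/19}$.

Write a tilde for compression to $V$. Given the pairs, the matrices $\tilde A_{Z_i}$ are independent and lie between $0$ and $I$. The conditional mean of $\tilde A_S$ is $(\tilde A_S+\tilde A_{S'})/2$. Inequality (4), applied conditionally, gives
$$\mathbb E_\epsilon e^{n\Delta'/19}\le1+\mathbb E_\epsilon\operatorname{tr}e^{n(\tilde A_{S'}-7\tilde A_S)/19}\le1+D.$$
With probability at least $1-\delta/2$, we thus have $\Delta\le(19/n)\log(2(1+D)/\delta)$. Since $\log(1+D)\le CT\log(en/T)$, inequality (B.2) with $\rho=4\Delta$ proves (a).

For Theorem 4.4, note that (B.3) uses neither symmetry nor positivity, and $w^*$ may be omitted. Jensen's inequality bounds the expected supremum by
$$\mathbb E\|(A_S-A_{S'})|_V\|=\frac1n\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|.$$
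Given the pairs, the $X_i$ are fixed maps on $V$ of norm at most $2$, and their ranges span at most $nD$ dimensions. For $d_1\times d_2$ matrices, Tropp (2015, Theorem 4.1.1) gives
$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le\Big(2\log(d_1+d_2)\sum_i\|X_i\|^2\Big)^{1/2}.$$
Finally, $\log((n+1)D)\le CT\log(en/T)$ for $1\le T\le n$. □

### B.3 Projected trajectories as polynomial filters

Projection multiplies its argument by a scalar $\theta_j\in(0,1]$. Unrolling PGD gives
$$w_T=\eta\sum_{s=0}^{T-1}c_s(I-\eta A_S)^sb_S,\qquad c_s=\theta_T\theta_{T-1}\cdots\theta_{T-s}.$$
The $c_s$ are nonincreasing and lie in $(0,1]$. Summation by parts shows that
$$\widehat w=\varphi(A_S)b_S,\qquad\varphi=\sum_{\tau=1}^T\nu_\tau\varphi_\tau,\qquad\varphi_\tau(x)=\frac{1-(1-\eta x)^\tau}x,\tag{B.4}$$
with sample-dependent weights $\nu_\tau\ge0$ whose sum is at most one. This form is preserved by averaging, so it holds for both outputs. On $[0,1]$ we have $0\le\varphi\le q$.

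An unprojected iterate can be far larger than $\widehat w$. We therefore need polynomial approximation with *relative* error.

**Lemma B.1.** *Let $q\ge1$ and $\eta\tau\le q$, and let $L\ge\sqrt q$ be an integer. There is a polynomial $p_{\tau,L}$ of degree at most $L$ such that, for $x\in[0,1]$,*
$$|\varphi_\tau(x)-p_{\tau,L}(x)|\le C\Big(\frac q{L^2}\Big)^2\varphi_\tau(x)\min\Big\{1,\frac1{L\sqrt x}\Big\}.$$

*Proof.* By continuity, assume $x=\sin^2(\theta/2)>0$. Put $t=\eta\tau$. Let $Y$ be a sum of $\tau$ independent steps, each equal to $\pm1$ with probability $\eta/4$ apiece and to $0$ otherwise. Then
$$(1-\eta x)^\tau=\mathbb E\cos(Y\theta).$$
The law $\pi$ of $Y$ is symmetric and log-concave, so $\pi_k$ is nonincreasing for $k\ge0$. Expanding the sixth power gives $\mathbb EY^6\le C(t+t^2+t^3)\le Ctq^2$. Hence
$$\mu:=\mathbb E\big[Y^2;|Y|>L/2\big]\le Ct\,(q/L^2)^2 .$$
We also have $\Pr(|Y|>L)\le\mu/L^2$. There are at least $L/2$ integers in $(L/2,L]$, so monotonicity gives $\pi_{L+1}\le4\mu/L^3$.

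Define
$$\mathcal D(\theta)=\frac1{2L+1}\sum_{|k|\le L}\cos k\theta,\qquad e(\theta)=\mathbb E\big[\cos(Y\theta)-\mathcal D(\theta);\,|Y|>L\big].$$
The function $\mathbb E\cos(Y\theta)-e(\theta)$ is a cosine polynomial of degree at most $L$. It is therefore a polynomial in $x$ of degree at most $L$, and it equals $1$ at $x=0$. Thus $p_{\tau,L}=\varphi_\tau+e/x$ is a polynomial of degree less than $L$.

The inequality $0\le1-\cos k\theta\le2k^2x$ gives $|e|\le2\mu x$. Sums of consecutive terms $\cos k\theta$ are at most $x^{-1/2}$ in absolute value, so Abel summation also gives
$$|e|\le\frac{2\pi_{L+1}}{\sqrt x}+\frac{\Pr(|Y|>L)}{(2L+1)\sqrt x}\le\frac{9\mu}{L^3\sqrt x}.$$
Together these bounds imply
$$|e|\le9\mu\min\{x,L^{-2}\}\min\{1,(L\sqrt x)^{-1}\}.$$
On the other hand, $t\le L^2$ gives
$$x\varphi_\tau(x)\ge1-e^{-tx}\ge\tfrac12\min\{1,tx\}\ge\tfrac t2\min\{x,L^{-2}\}.$$
Dividing the last two displays proves the lemma. □

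### B.4 The upper bound in Theorem 2.1

We may assume $1\le q\le n^2$. For $j\ge0$, put
$$L_j=2^j\lceil\sqrt q\rceil,\qquad p_j=\sum_\tau\nu_\tau p_{\tau,L_j},\qquad u_j=p_j(A_S)b_S.$$
The weights $\nu_\tau$ are nonnegative, so the relative bound of Lemma B.1 passes to $\varphi-p_j$. The spectral theorem and $\|\varphi(A_S)b_S\|\le1$ then give
$$\|\widehat w-u_j\|\le C\,16^{-j},\qquad\|A_S^{1/2}(\widehat w-u_j)\|\le C\,16^{-j}q^{-1/2}.\tag{B.5}$$
Moreover, $\sup_{[0,1]}|p_j|\le Cq$.

Write $v=\widehat w-w^*=\sum_{j\ge0}v_j$, where $v_0=u_0-w^*$ and $v_j=u_j-u_{j-1}$ for $j\ge1$. For each $j$, apply Proposition A.3 with
$$L=L_j,\qquad\Lambda=Cq,\qquad\varepsilon=2^{-j}/n,\qquad\text{confidence parameter }\delta2^{-j-2}.$$
The proposition is uniform over polynomials, so the dependence of $\nu_\tau$ on the sample is harmless. The resulting degrees satisfy $K_j\le C(4^jq/n+j+\log(n/\delta))$. With probability at least $1-\delta/2$, for all $j$,
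$$\|A^{1/2}v_j\|\le2\|A_S^{1/2}v_j\|+C\,16^{-j}\sqrt{K_j/n}+2^{-j}/n.$$
Sum over $j$ and use (B.5):
$$\|A^{1/2}v\|\le2\|A_S^{1/2}v\|+C\Big(q^{-1/2}+\frac{\sqrt q}n+\sqrt{\frac{\log(n/\delta)}n}\Big).$$
Since $(2x+y)^2\le7x^2+\frac73y^2$, this proves (B.1) with $\rho=C(q^{-1}+q/n^2+s_\delta)$. Inequalities (B.2) and (3) finish the proof. □

## C Lower bounds for quadratics

### C.1 The instance of Theorem 2.3

Draw $z$ uniformly from $[M]$, where $M=288n^2$. Index the coordinates by the subsets $J\subseteq[M]$ with $|J|\le K$. Define
$$h_k=(k+1)^{-1/4},\qquad h=\Big(\sum_{k=0}^Kh_k^2\Big)^{1/2},\qquad R=3\sqrt K,\qquad\beta=\frac1{4nRh},$$
$$\gamma_k=\sqrt{\frac{k+1}{n-k}}\;\frac{h_{k+1}}{h_k}\qquad(0\le k<K).$$
Comparison with integrals gives
$$h^2\le R,\qquad\sum_{k<K}\frac1{(k+1)h_{k+1}^2}\le R.$$
Since $K\le n/2$, we also have $(k+1)/(2n)\le\gamma_k^2\le1$. The losses are
$$f(w,z)=\tfrac14\|B_zw\|^2-\beta w_\varnothing,\qquad B_zw=\big(w_{J\cup\{z\}}-\gamma_{|J|}w_J\big)_{z\notin J,\ |J|<K}.$$
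The rows of $B_z$ have disjoint supports, so $\|B_z\|^2\le2$. The losses therefore belong to the class (2). The dimension is at most $(M+1)^K$.

### C.2 Every accurate fit occupies all levels

With probability at least $1/2$, the $n$ labels are distinct. Work on this event and regard $S$ as a set. Define the orthonormal vectors
$$v_k=\binom nk^{-1/2}\sum_{J\subseteq S,\ |J|=k}e_J\qquad(0\le k\le K).$$
The unit vector $w^\circ=h^{-1}\sum_kh_kv_k$ satisfies $B_zw^\circ=0$ for every $z\in S$, by the choice of $\gamma_k$. Hence $\min_{\mathbb B}F_S\le-\beta/h$.

For $w\in\mathbb B$, put $x_k=\langle w,v_k\rangle$ and $y_k=x_k/h_k$. There are $(n-k)\binom nk=(k+1)\binom n{k+1}$ pairs $(z,J)$ with $z\in S$, $J\subseteq S\setminus\{z\}$ and $|J|=k$. Cauchy–Schwarz over these pairs, for each $k$, gives
$$\sum_{z\in S}\|B_zw\|^2\ge\sum_{k<K}\big(\sqrt{k+1}\,x_{k+1}-\gamma_k\sqrt{n-k}\,x_k\big)^2=\sum_{k<K}(k+1)h_{k+1}^2(y_{k+1}-y_k)^2=:\mathcal E.$$
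A second use of Cauchy–Schwarz gives $w_\varnothing=y_0\le y_k+\sqrt{R\mathcal E}$ for every $k\le K$. Thus
$$F_S(w)\ge\frac{\mathcal E}{4n}-\beta\sqrt{R\mathcal E}-\beta y_k\ge-n\beta^2R-\beta y_k=-\frac\beta{4h}-\beta y_k.$$

Now suppose $\mathrm{err}_S(w)\le1/(144nK)$. This is at most $\beta/(4h)$, so $F_S(w)\le-3\beta/(4h)$. We conclude that
$$x_k\ge h_k/(2h)\qquad(0\le k\le K).\tag{C.1}$$

For a fresh label $z$, use $(x-y)^2\ge x^2/2-y^2$ in each coordinate of $B_zw$. Since $\Pr(z\in J)\le K/M\le1/2$ and $\sum_{|J|=k}w_J^2\ge x_k^2$, inequality (C.1) yields
$$\mathbb E_z\|B_zw\|^2\ge\frac14\sum_{k<K}\gamma_k^2x_k^2-\frac KM\ge\frac1{32nR}\sum_{j=1}^K\sqrt j-\frac KM\ge\frac K{144n}-\frac KM\ge\frac K{288n}.$$
For $K\ge36$, we have $\beta\le1/(12n\sqrt K)\le K/(2304n)$. Because $F^*\le F(0)=0$,
$$F(w)-F^*\ge\frac K{1152n}-\beta\ge\frac K{2304n}.$$

Finally, $A_S$ preserves the vectors supported on subsets of $S$, and it commutes with permutations of $S$. Hence $\operatorname{span}\{v_0,\dots,v_K\}$ is invariant and contains $b_S=\beta v_0$. It follows that $\mathcal K_{K+1}$ is invariant. Orthogonal projection onto $\mathcal K_{K+1}$ increases neither the norm nor $F_S$, so this space contains an empirical minimizer. This proves Theorem 2.3. □

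### C.3 Completion of Theorem 2.1 and Corollary 4.3

Two linear losses on $[-1,1]$ supply the first two terms of the law, as in Anonymous (2027, Appendix C.7).

- Take $f(w)=-\min\{1,1/(2q)\}\,w$. All iterates are at most $1/2$, so the excess risk is $\Omega(\min\{1,q^{-1}\})$.
- Take $f(w,z)=zw$, where $z\in\{\pm1\}$ has mean $1/(4\sqrt n)$. The law of the sample is within total variation $1/4$ of the unbiased law. So the sample mean is nonpositive with probability at least $1/4$, and then all iterates are nonnegative. The expected excess risk is at least $1/(16\sqrt n)$.

For the third term, take $K=\lfloor\min\{q/(72n),n/2\}\rfloor$. If $K\ge36$, then (3) and Theorem 2.3 give risk $\Omega(\min\{1,q/n^2\})$. Otherwise $\min\{1,q/n^2\}=O(1/n)$, which the statistical term absorbs. The largest of the three lower bounds is comparable to their capped sum. This proves Theorem 2.1.

The upper bound in Corollary 4.3 is Theorem 4.2(a). For FISTA, the iterates are $p_t(A_S)b_S$, where $p_{-1}=p_0=0$ and
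$$p_{t+1}=\theta_t\big[(1-x)(p_t+m_t(p_t-p_{t-1}))+1\big],\qquad\theta_t,m_t\in[0,1].$$
Induction gives $\sup_{[0,1]}|p_T|\le3^T$, so Theorem 4.2(b) removes the logarithm.

The lower bounds follow from Theorem 2.3. In general, take $K=\lfloor\min\{T^2/(144C_0n),n/2\}\rfloor$. For the Krylov minimizer, take $K=\min\{T-1,\lfloor n/2\rfloor\}$, so that its training error is zero. □

### C.4 The lower bound in Theorem 4.4

Draw $z$ uniformly from $[M]$, with $M\ge n^2$ large. On coordinates indexed by all subsets of $[M]$, let $A_ze_J=e_{J\triangle\{z\}}$ and $b_z=e_\varnothing$. These matrices are symmetric and orthogonal.

When the labels are distinct, $A_S$ is tridiagonal on $v_0,\dots,v_n$, with
$$\langle v_{k+1},A_Sv_k\rangle=\sqrt{(k+1)(n-k)}/n.$$
For $k=\min\{T-1,\lfloor n/2\rfloor\}$, this gives $v_k\in\mathcal K_T$ and $\|A_Sv_k\|\ge\sqrt{T/(4n)}$. The vectors $A_zv_k$ with $z\notin S$ are orthonormal, so $\|Av_k\|\le n/M+M^{-1/2}$. Taking $M$ large proves the claim. □

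## D Highly smooth losses

Fix integers $m,k\ge1$ with $K=k^m\le n$, and put $\sigma=n^{-1/2}$. Labels are uniform on $[M]$, where $M=n^2$. Let $H_0=\mathbb R^{M+1}$, with basis $e_0,e_1,\dots,e_M$, and let $H_i=H_{i-1}^{\otimes k}$ for $1\le i\le m$. The parameter is $x=(x_0,\dots,x_m)\in\bigoplus_iH_i$.

For an $n$-element set $U\subseteq[M]$, define the unit vectors
$$u_0(U)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt n}\sum_{z\in U}e_z\Big),\qquad u_i(U)=u_{i-1}(U)^{\otimes k}.$$
In particular, $u_m(U)=u_0(U)^{\otimes K}$.

### D.1 One gentle decoding stage

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,2]$ and equals $1$ near $1$. On any Euclidean space, put
$$\phi(x)=\chi(\|x\|)\,(x/\|x\|)^{\otimes k},\qquad\phi(0)=0.$$
With constants independent of the dimension and of $k$,
$$\|\phi\|\le1,\qquad\|D\phi\|\le C\sqrt k,\qquad\|D^2\phi\|\le Ck,\qquad\|D^j\phi\|\le C_jk^j.\tag{D.1}$$

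To verify this, move along a line at unit speed within the support of $\phi$. The unit vector $u=x/\|x\|$ has bounded derivatives of every order, and $u'\perp u$.

- The first derivative of $u^{\otimes k}$ is a sum of $k$ orthogonal bounded terms.
- The second derivative consists of $k$ bounded terms containing $u''$, and $\binom k2$ orthogonal bounded terms containing $u'$ twice.
- The $j$-th derivative is a sum of $k^j$ terms, each bounded in terms of $j$ alone.

The product rule and polarization give (D.1). Near the unit sphere, $\|\phi\|$ is constant. Therefore
$$D\phi(x)^\top\phi(x)=0\qquad\text{when }\|x\|=1.\tag{D.2}$$

Next fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\varrho\ge2$, put
$$s(y)=\psi(\|y\|/\varrho)\,y,\qquad g(x,y)=\langle s(y),\phi(x)\rangle.$$
Then $\|s\|\le2\varrho$ and $\|D^js\|\le C_j\varrho^{1-j}$. By (D.1), the second derivative of $g$ in a direction $(\dot x,\dot y)$ has absolute value at most
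$$C\varrho k\|\dot x\|^2+C\sqrt k\,\|\dot x\|\|\dot y\|+(C/\varrho)\|\dot y\|^2.$$
Fix $\varrho$ as a large universal constant. Young's inequality bounds this expression by
$$C_1k\|\dot x\|^2+\tfrac14\|\dot y\|^2\tag{D.3}$$
for a universal $C_1\ge1$. We also have $\|D^jg\|\le C_jk^j$.

### D.2 The losses and their global regularity

Let $a_i=\sigma(4C_1k)^{-i}$, and define
$$G(x)=\sum_{i=0}^m\frac{a_i}2\|x_i\|^2-\sum_{i=1}^ma_i\,g(x_{i-1},x_i).$$
Since $a_iC_1k=a_{i-1}/4$, inequality (D.3) bounds the Hessian form of the second sum by $\frac12\sum_ia_i\|\dot x_i\|^2$ in absolute value. Hence, on the whole space,
$$\tfrac12a_mI\preceq\nabla^2G\preceq\tfrac32\sigma I.$$
Both $G$ and $\nabla G$ vanish at zero, so $G\ge0$.

Let $P_z$ be the orthogonal projection of $H_m$ onto the orthogonal complement of $\{u_m(U):U\ni z\}$. Put $c_z=(e_0+\sqrt n\,e_z)/\sqrt2$, and define
$$\tilde f(x,z)=G(x)-\sigma\langle c_z,x_0\rangle+\tfrac12\|P_zx_m\|^2,\qquad f(w,z)=\kappa\,\tilde f(\sqrt{m+1}\,w,z).$$
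Note that $\sigma\|c_z\|\le1$, and that only $G$ has nonzero derivatives of order three or more. For a small enough $\kappa=\kappa(m,r)>0$, the losses $f$ are convex, $C^\infty$, $1$-smooth, and $1$-Lipschitz on $\mathbb B$. They also satisfy
$$\|D^jf\|\le\sigma k^r\le n^{-1/2+r/m}\qquad(3\le j\le r).$$
Choose $m=\lceil r/(1/2-a)\rceil$. Then $f\in\mathcal C_{r,a}$. The dimension is $\sum_{i=0}^m(n^2+1)^{k^i}=\exp(O_{r,a}(n\log n))$.

### D.3 The empirical minimizer

With probability at least $1/2$, the labels are distinct. Work on this event and write $u_i=u_i(S)$. Then $n^{-1}\sum_{z\in S}c_z=u_0$, and $P_zu_m=0$ for every $z\in S$. Define
$$x^{(i)}=(u_0,\dots,u_{i-1},0,\dots,0),\qquad0\le i\le m+1.$$
We have $\phi(u_{i-1})=u_i$. The map $s$ is the identity on the ball of radius $2$, and $\phi$ vanishes near zero. By (D.2), no block exerts a force on its predecessor at these points. Consequently, the empirical mean $\tilde F_S$ of $\tilde f$ satisfies
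$$\nabla\tilde F_S(x^{(i)})=-a_i\,(x^{(i+1)}-x^{(i)})\quad(0\le i\le m),\qquad\nabla\tilde F_S(x^{(m+1)})=0.\tag{D.4}$$

Thus $x^\circ=x^{(m+1)}$ is the global minimizer of $\tilde F_S$, and $x^\circ/\sqrt{m+1}$ lies in $\mathbb B$. For $w\in\mathbb B$ and $x=\sqrt{m+1}\,w$, strong convexity gives
$$\mathrm{err}_S(w)\le\frac{\kappa a_m}{64}=:\frac{c_*}{K\sqrt n}\quad\Longrightarrow\quad\|x-x^\circ\|\le\frac14,\tag{D.5}$$
where $c_*>0$ depends only on $r$ and $a$.

### D.4 Population risk near the minimizer

For $z\notin S$, define the tensor
$$\ell_z=\sqrt2\Big(e_0\otimes u_0^{\otimes(K-1)}-\frac{\sqrt n}K\sum_{t=1}^Ku_0^{\otimes(t-1)}\otimes e_z\otimes u_0^{\otimes(K-t)}\Big).$$
For every $U$,
$$\langle\ell_z,u_m(U)\rangle=(1-\mathbf 1_{z\in U})\,\langle u_0,u_0(U)\rangle^{K-1}.$$
Hence $P_z\ell_z=\ell_z$ and $\langle\ell_z,u_m\rangle=1$.

The vector $e_z$ is orthogonal to $e_0$ and $u_0$, so the tensors displayed in $\ell_z$ are orthonormal. This gives
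$$\|\ell_z\|^2=2(1+n/K)\le4n/K.$$
The tensors containing $e_z$ are also orthogonal across different $z\notin S$. The average $\bar\ell$ of the $\ell_z$ over $z\notin S$ therefore satisfies
$$\|\bar\ell\|^2=2\Big(1+\frac n{K(M-n)}\Big)\le4.$$

If $\|x-x^\circ\|\le1/4$, then $\langle\bar\ell,x_m\rangle\ge1/2$. At least half of the labels are unseen, so Jensen's inequality yields
$$\mathbb E_z\|P_zx_m\|^2\ge\frac12\cdot\frac{\langle\bar\ell,x_m\rangle^2}{4n/K}\ge\frac K{32n}.$$
Finally, $G\ge0$, $\|\mathbb Ec_z\|\le1$, $\|x_0\|\le2$ and $F^*\le F(0)=0$. It follows that
$$F(w)-F^*\ge\kappa\Big(\frac K{64n}-\frac2{\sqrt n}\Big).\tag{D.6}$$

### D.5 Completion of Theorem 3.1

*Lower bound for PGD.* The linear losses of Section C.3 belong to $\mathcal C_{r,a}$. They give the terms $\min\{1,q^{-1}\}$ and $n^{-1/2}$.

Put $K_*=\min\{n,2c_*q/\sqrt n\}$. If $K_*<1$, then $q/n^{3/2}=O_{r,a}(1/n)$ and nothing more is needed. Otherwise take $k=\lfloor K_*^{1/m}\rfloor$, so that $2^{-m}K_*\le K\le K_*$. By (3), the hypothesis of (D.5) holds for both outputs. Excess risk is always nonnegative, so (D.6) bounds the worst-case risk below by
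$$c_{r,a}\min\{1,q/n^{3/2}\}-\kappa n^{-1/2}.$$
The worst-case risk is also at least $1/(16\sqrt n)$. A convex combination of these two bounds removes the negative term.

*Upper bound for PGD.* Replace each $f\in\mathcal C_{r,a}$ by $\inf_u\{f(u,z)+\|\cdot-u\|\}$. This restricts the convex conjugate of $f$ to the unit ball, which preserves its $1$-strong convexity. The new loss is therefore globally convex, $1$-Lipschitz and $1$-smooth. Its values and gradients agree with those of $f$ on $\mathbb B$, because $\|\nabla f\|\le1$ there. For such losses, Anonymous (2027, Theorem 2.1 with $L=1$) bounds the expected excess risk of both PGD outputs by
$$C\min\{1,q^{-1}+n^{-1/2}+qn^{-3/2}\}$$
in every dimension.

*Overfitting in constantly many steps.* Take $k=\lfloor n^{1/m}\rfloor$, so that $K\ge2^{-m}n$. Run gradient descent on $F_S$ from zero with step sizes
$$\eta_i=\frac1{\kappa(m+1)a_i},\qquad i=0,\dots,m.$$
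By (D.4), its iterates are $x^{(i)}/\sqrt{m+1}\in\mathbb B$. After $m+1$ steps it reaches the empirical minimizer. By (D.6), the excess risk of that point is $\Omega_{r,a}(1)$ for all sufficiently large $n$. □
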